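# On simultaneous rate optimality in multivariate Hölder regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian regression on an arbitrary finite design in $[0,1]^d$, with known variances and a regression function in a known Hölder ball of non-integer order $\beta$. We construct one estimator and one prior that are minimax and least favourable, up to constants depending only on $d$ and $\beta$, simultaneously for a large class of losses. The class consists of all suprema of integrals of nonnegative increasing functions of the pointwise error. Up to such constants, the minimax risk is the expected loss of a single random field built from independent Bernoulli variables. Consequently, every deterministic width profile attained by an honest confidence band of level at least $3/4$ is attained, up to a constant factor, around this one estimator. Moreover, for every target measure, the integrated minimax risk has the order of the integral of the pointwise minimax risks. All bounds hold in finite samples.

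*Keywords and Phrases:* Confidence bands, Irregular design, Minimax risk, Multivariate regression, Whitney extension.

*AMS Subject Classification:* 62G08, 62G15, 62C20

## 1 Introduction

The accuracy of a regression estimate can be reported at a point, on average over a target population, or through a simultaneous confidence band. These purposes usually call for different estimators. Even on a regular grid, the optimal bandwidths for the mean squared error and for the maximal deviation have different orders. For an irregular multivariate design it is, in addition, unclear what accuracy is attainable at all.

We study both questions in the model

$$Y_i=f(t_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where $t_1,\dots,t_N\in[0,1]^d$ are arbitrary deterministic points, the errors are independent and standard normal, and $f$ belongs to a Hölder ball.

Our starting point is Proksch (2016), who extended the bands of Bickel and Rosenblatt (1973) to multivariate local polynomial estimators. Her design is a product grid generated by smooth positive densities. For regular designs the optimal rates go back to Stone (1982), and wavelet shrinkage attains them in many norms at once, up to logarithmic factors (Donoho et al. (1995)).

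Less is known for irregular designs. Gaïffas (2007, 2009) obtained spatially varying uniform rates on the line. Schmidt-Hieber and Zamolodtchikov (2024) showed that least squares attains such rates for univariate Lipschitz functions under a doubling condition. They also noted that, for a uniform design, it is rate optimal in $L^2$ and $L^\infty$ at once. Theirs is the result closest in spirit to ours. Pathak et al. (2022) treated integrated risk under a different target distribution, for smoothness at most one. Bertin and Klutchnikoff (2026) showed, in pointwise density estimation, how strongly the geometry matters for higher smoothness. For arbitrary designs, Donoho (1994) determined the risk at a single point. The polyhedral estimates of Juditsky and Nemirovski (2020) are tuned to a given norm and are optimal up to logarithmic factors in several cases, including the maximum norm.

In this paper we allow every design, every dimension and every non-integer smoothness, assuming that the ball and the variances are known. Theorem 1 gives one estimator that is optimal up to constants for all losses in Assumption 2. These include weighted $L^p$ norms, the failure probability of a band, and the measure of the set on which a band fails, which is in the spirit of Hall and Horowitz (2013). No logarithmic factor is lost, and the constants do not depend on the design.

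The main step is to place a hyperrectangle inside the Hölder ball that accounts for all unavoidable errors (compare Donoho et al. (1990)). Smooth bumps cannot be expected to suffice. If precise observations lie on a rough hypersurface, a perturbation that is hard to detect must nearly vanish on it, and is then rough itself. Lemma 2 chooses such perturbations at all locations and scales so that all their signed sums stay in the ball.

We borrow several ideas. Convex sets of Taylor polynomials come from work on Whitney's extension problem, as does the principle that they change type only boundedly often across scales (Fefferman (2005), Carruth et al. (2020)). Averaging over nested cubes follows Garnett and Jones (1982), and our colouring of cubes is the three lattice trick (Lerner and Nazarov (2019)). The selection rule is of the type introduced by Lepski (1990). The probabilistic comparisons are related to Assouad (1983) and Liggett et al. (1997).

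Section 2 lists the assumptions. Section 3 describes the construction and states the results. All proofs are given in Section 4.

## 2 General setup and assumptions

Let $\Omega=[0,1]^d$ and $\beta=k+a$. For a function $v$ on a convex set $U\subset\mathbb R^d$ put

$$[v]_U=\max_{|\gamma|=k}\sup_{x\ne y\in U}\frac{|D^\gamma v(x)-D^\gamma v(y)|}{|x-y|^a},\qquad \|v\|_{\beta,U}=\max_{|\gamma|\le k}\sup_U|D^\gamma v|+[v]_U .$$

Further, let

$$\mathcal F=\{f:\|f\|_{\beta,\Omega}\le L\},\qquad \|v\|_N^2=\sum_{i=1}^N v(t_i)^2/\sigma_i^2 .$$

**Assumption 1.** *The numbers $k\in\mathbb N_0$, $a\in(0,1)$, $L>0$ and $\sigma_i>0$ are known, $f\in\mathcal F$, and the $\varepsilon_i$ are independent and standard normal.*

Nothing is assumed about the design, and points may be repeated. An estimator $\tilde f$ is a jointly measurable function of $x\in\Omega$ and the data. Its loss is $\Psi(|\tilde f-f|)$.

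**Assumption 2.** *For Borel functions $g:\Omega\to[0,\infty)$,*

$$\Psi(g)=\sup_{\nu}\int_\Omega \ell_\nu(x,g(x))\,\mu_\nu(dx).$$

*The index set is arbitrary, the $\mu_\nu$ are $\sigma$-finite Borel measures, and the $\ell_\nu\ge0$ are Borel functions that are nondecreasing in the second argument.*

Such a loss is monotone and satisfies

$$\Psi(g\vee g')\le\Psi(g)+\Psi(g'). \tag{2}$$

If $\ell_\nu(x,u)=u$ for all $\nu$, we call $\Psi$ a *monotone norm*. This covers all weighted $L^p$ norms with $1\le p\le\infty$. Other examples of losses are $\int g^p\,d\mu$, $\mu\{g>w\}$ and $\sup_x\mathbf 1\{g(x)>w(x)\}$.

Expectations of non-measurable suprema are outer expectations. Our lower bounds use only finitely many $\nu$ at a time, so this causes no difficulty. Unless stated otherwise, constants depend only on $d$ and $\beta$, and $C$ may change from line to line. In the construction and the proofs we take $L=1$, which is achieved by dividing $Y_i$ and $\sigma_i$ by $L$.

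## 3 Multivariate regression with arbitrary design

### 3.1 Notation and auxiliary results

**Cubes.** Let $b\ge7$ be an integer with $b\equiv1\pmod 3$, to be fixed in Lemma 1, and let $\delta_n=b^{-n}$. A cube of level $n\ge0$ and its two enlargements are

$$Q=\delta_n(z+[0,1)^d),\qquad Q^\circ=\delta_n(z+(-\tfrac12,\tfrac32)^d),\qquad Q^*=\delta_n(z+[-1,2)^d),$$

where $z\in\mathbb Z^d$. The *colour* of $Q$ is $z\bmod 3$. The starred cubes of one level and colour tile $\mathbb R^d$. Since $b\equiv1\pmod3$, any two starred cubes of the same colour are nested or disjoint.

At each level take a smooth partition of unity $\chi_Q(x)=\chi(x/\delta_n-z)\ge0$, with compact support in $Q^\circ$ and $\chi_Q\ge2^{-d}$ on $Q$.

**Polynomials.** Let $\mathcal P$ be the space of polynomials of degree at most $k$. Put $D=\dim\mathcal P$ and $M=3^dD^2$. Write $J_xv\in\mathcal P$ for the Taylor polynomial of $v$ at $x$, and $J_Qv$ for the one at the centre $x_Q$ of $Q$. A cube of level $n$ defines the Euclidean norm

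$$|P|_Q^2=\sum_{|\gamma|\le k}\delta_n^{2(|\gamma|-\beta)}|D^\gamma P(x_Q)|^2 .$$

Replacing $x_Q$ by another point of $Q^*$ changes this norm by a bounded factor. Hence, if $Q'^*\subset Q^*$ and $Q'$ is $s$ levels finer than $Q$,

$$C_0^{-1}b^{as}|P|_Q\le|P|_{Q'}\le C_0b^{\beta s}|P|_Q . \tag{3}$$

For $x,y$ in a convex set $U\subset Q^*$, Taylor's formula gives

$$|J_xv-J_yv|_Q\le C_0[v]_U . \tag{4}$$

The constant $C_0\ge1$ does not depend on $b$.

**Local information.** Let $\|v\|_{N,Q}$ be defined like $\|v\|_N$, using only the points $t_i\in Q^*$. A *$(Q,q,t)$-system* consists of functions $v_1,\dots,v_q$ on $Q^*$ with $[v_l]_{Q^*}\le1$ whose polynomials $J_Qv_l$ are orthogonal and of length $t$ for $|\cdot|_Q$.

A *node* is a pair $\lambda=(Q,q)$ with *rank* $q\in\{1,\dots,D\}$. Given a constant $T$, define

$$r_\lambda^2=\min\Big\{\sum_{l\le q}\|v_l\|_{N,Q}^2:\ (v_l)\text{ is a }(Q,q,T)\text{-system}\Big\}.$$

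The minimum exists by the Arzelà–Ascoli theorem. It measures how visible the $q$ least visible directions on $Q$ are in the data. Fix minimizers $v_{\lambda,l}$, extended by zero outside $Q^*$, and define at the design points

$$h_\lambda^2=\sum_{Q':\,Q'^*\subset Q^*}\ \sum_{l\le q}v_{(Q',q),l}^2 .$$

**Lemma 1.** *Let $\kappa=(4\cdot3^dD)^{-1/2}$ and $T_0=2\sqrt D\,C_0$. One can fix $b$ so that the following holds.*

*(i) Let $t\ge T_0$, let $(v_l)$ be a $(Q,q,t)$-system, and let $Q'$ be $s\ge1$ levels finer than $Q$ with $Q'^*\subset Q^*$. Then there is a $(Q',q,t)$-system $v'_l=\sum_mc_{lm}v_m$ with $\sum_m|c_{lm}|\le\kappa^s$.*

*(ii) If $T\ge T_0$, the sum over all such $Q'$ with a given $s$ satisfies*

$$\sum_{Q'}r_{(Q',q)}^2\le4^{-s}r_{(Q,q)}^2 . \tag{5}$$

*In particular, $\|h_\lambda\|_N^2\le\frac43r_\lambda^2$.*

The next lemma is the main step. It modifies the minimizers so that they can be added across all scales.

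**Lemma 2.** *There is a constant $C_1\ge1$, independent of $T\ge T_0$, and there are functions $u_{\lambda,l}$ on $Q^\circ$, for $\lambda=(Q,q)$ and $l\le q$, such that*

*(i) $[u_{\lambda,l}]_{Q^\circ}\le C_1$, and $|J_xu_{\lambda,l}-J_Qv_{\lambda,l}|_Q\le C_1$ for $x\in Q^\circ$;*

*(ii) $|u_{\lambda,l}(t_i)|\le C_1h_\lambda(t_i)$ for $t_i\in Q^\circ$;*

*(iii) $\big\|\sum_{\lambda,l}\theta_{\lambda,l}\,\chi_Qu_{\lambda,l}\big\|_{\beta,\mathbb R^d}\le C_1T$ whenever all $|\theta_{\lambda,l}|\le1$.*

From now on $T=\max(T_0,2\sqrt D\,C_1)$. Then (i) implies

$$\Big|\sum_{l\le q}c_lJ_xu_{\lambda,l}\Big|_Q\ge|c|,\qquad c\in\mathbb R^q,\ x\in Q^\circ. \tag{6}$$

**The random field.** An *atom* is a pair $j=(\lambda,l)$ with $l\le q$. Put

$$\varphi_j=\frac{\chi_Qu_{\lambda,l}}{8C_1T},\qquad r_j=r_\lambda .$$

Nodes and atoms are *weak* if $r\le1$ and *strong* otherwise. Only finitely many are strong, by (5) and because $r_\lambda=0$ when $Q^*$ contains no design point. Let

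$$p_j=1\ \text{ for weak atoms},\qquad p_j=e^{-2r_j^2}\ \text{ for strong atoms}.$$

For a set $X$ of atoms write $R_X=\sup_{j\in X}|\varphi_j|$ on $\Omega$, with $R_\emptyset=0$. Let $R_0$ be this function for the set of weak atoms. The random field is

$$R(x)=\sup_jB_j|\varphi_j(x)|,\qquad B_j\sim\mathrm{Bernoulli}(p_j)\text{ independent}. \tag{7}$$

**The estimator.** Each strong node supplies a local statistic.

**Lemma 3.** *For every strong node $\lambda=(Q,q)$ there is a subspace $V_\lambda\subset\mathcal P$ of dimension $q-1$ with the following properties. Let $\Pi_\lambda$ be the $|\cdot|_Q$-orthogonal projection onto $V_\lambda^\perp$.*

*(i) For all $v$ and all $x\in Q^*$, $\ |\Pi_\lambda J_xv|_Q\le C\big([v]_{Q^*}+\|v\|_{N,Q}/r_\lambda\big)$.*

*(ii) There is a linear statistic $Z_\lambda\in\mathcal P$ such that, for every $K>0$,*

$$|Z_\lambda-\Pi_\lambda J_xf|_Q\le C_K\qquad(f\in\mathcal F,\ x\in Q\cap\Omega)$$

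*outside an event $A_\lambda$ with $\mathbb P(A_\lambda)\le e^{-Kr_\lambda^2}$. This event depends only on the errors at design points in $Q^*$, and $C_K$ depends only on $d,\beta,K$.*

The constant $K=K(d,\beta)$ is fixed in Lemma 6. Enlarge $C_K$ so that $|J_xf|_Q\le C_K$ for $f\in\mathcal F$ whenever $Q\ni x$ has level zero.

For nodes $\lambda=(Q,q)$ and $\lambda'=(Q',q')$ write

$$\lambda\to\lambda'\quad\text{if}\quad Q'\subset Q,\quad q'>q,\quad 2r_{\lambda'}\le\|h_\lambda\|_{N,Q'} .$$

The *closure* of a set of nodes consists of the set and all nodes reachable from it along arrows. Let $\psi_\lambda(x)$ be the supremum of $|\varphi_j(x)|$ over the atoms of the closure of $\{\lambda\}$.

Given $x\in\Omega$ and $t\ge0$, let $F_t(x)$ be the set of $P\in\mathcal P$ satisfying

- $|P|_Q\le C_K$ for the cube $Q\ni x$ of level zero;
- $|Z_\lambda-\Pi_\lambda P|_Q\le C_K$ for every strong $\lambda=(Q,q)$ with $x\in Q$ and $\psi_\lambda(x)>t$.

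These compact sets increase with $t$, and there is a smallest $\hat t$ for which $F_{\hat t}(x)$ is nonempty. Define

$$\hat f(x)=\max\{P(x):P\in F_{\hat t}(x)\}. \tag{8}$$

### 3.2 A minimax theorem and its implications

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C=C(d,\beta)$ and, for every design, a prior $\pi$ on $\mathcal F$ such that every loss satisfying Assumption 2 obeys*

$$\sup_{f\in\mathcal F}\mathbb E_f\Psi\big(|\hat f-f|/C\big)\le C\,\mathbb E\Psi(R) \tag{9}$$

*and*

$$\inf_{\tilde f}\int\mathbb E_f\Psi\big(|\tilde f-f|\big)\,\pi(df)\ge C^{-1}\,\mathbb E\Psi(R). \tag{10}$$

*None of $\hat f$, $\pi$ and $R$ depends on $\Psi$. In particular, for every monotone norm,*

$$\sup_{f\in\mathcal F}\mathbb E_f\Psi(|\hat f-f|)\ \asymp\ \inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E_f\Psi(|\tilde f-f|)\ \asymp\ \mathbb E\Psi(R).$$

A band is *honest at level $1-\alpha$* if, for every $f\in\mathcal F$, it covers $f$ on all of $\Omega$ with probability at least $1-\alpha$. The best centre of a band might be expected to depend on where the band is meant to be narrow, and on its level. Up to constants, it does not.

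**Corollary 1.** *Let Assumption 1 hold, let $0<\alpha\le1/4$, and let $w:\Omega\to[0,\infty]$ be deterministic. If $\tilde f\pm w$ is honest at level $1-\alpha$ for some estimator $\tilde f$, then so is $\hat f\pm Cw$.*

Applied to $\Psi(g)=\mu\{g>w\}$, Theorem 1 gives the analogous statement for bands that may fail on part of the domain. The worst expected measure of the failure set of $\hat f\pm Cw$ is at most $C$ times that of any band $\tilde f\pm w$.

For integrated losses the risk can be expressed without atoms. Let

$$\omega(x,r)=\sup\{f(x):f\in\mathcal F,\ \|f\|_N\le r\}$$

be the modulus of continuity of Donoho (1994).

**Corollary 2.** *Let Assumption 1 hold. For every $\sigma$-finite Borel measure $\mu$ on $\Omega$ and every $1\le p<\infty$,*

$$\Big(\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E_f\int|\tilde f-f|^p\,d\mu\Big)^{1/p}\asymp\Big(\int\omega(x,\sqrt p)^p\,\mu(dx)\Big)^{1/p}.$$

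*The constants depend only on $d$ and $\beta$, and $\hat f$ attains this order.*

This determines the risk under covariate shift for a fixed design, with no relation required between the design and the target measure.

**Remark 1.** The bound (9) remains valid for independent errors with $\mathbb Ee^{u\varepsilon_i}\le e^{u^2/2}$ for all real $u$. The lower bound uses normality. Lemma 2 uses $0<a<1$, so integer smoothness is not covered. We make no claim about sharp constants, computing time or adaptation to unknown $(\beta,L)$.

## 4 Proofs

### 4.1 Proofs of auxiliary results

For a symmetric convex subset $G$ of a $D$-dimensional Euclidean space, let $\rho_q(G)$ be the supremum of all $t$ such that $G$ contains $q$ orthogonal vectors of length $t$. Put $\rho_0(G)=\infty$. We begin with two standard facts.

**Lemma 4.** *(i) For $1\le q\le D$ there is a subspace $V$ of dimension $q-1$ such that $\operatorname{dist}(P,V)\le\sqrt D\,\rho_q(G)$ for all $P\in G$.*

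*(ii) Suppose that $|D^\gamma W_n|\le A\delta_n^{\beta-|\gamma|}$ on an open convex set $U$, for $|\gamma|\le k+1$ and $n\ge m$. Then $W=\sum_{n\ge m}W_n$ satisfies $[W]_U\le CA$, and $|D^\gamma W|\le CA\delta_m^{\beta-|\gamma|}$ for $|\gamma|\le k$.*

*Proof.* (i) If $G$ is bounded, John's theorem gives a centred ellipsoid $\mathcal E$ in its span with $\mathcal E\subset\overline G\subset\sqrt D\,\mathcal E$. Its $q$-th longest semi-axis is at most $\rho_q(G)$. Let $V$ contain the $q-1$ longest axes. For unbounded $G$, intersect with growing balls and take a limit point of the resulting subspaces.

(ii) Sum the geometric series and use $\sum_n\min(\delta_n^a,|x-y|\delta_n^{a-1})\le C|x-y|^a$, which holds because $0<a<1$. $\square$

**Proof of Lemma 1**

Let $u=\sum_mc_mv_m$. By (3) and (4),

$$|J_{Q'}u|_{Q'}\ge C_0^{-1}b^{as}\big(t-C_0\sqrt D\big)|c|\ge\frac{b^{as}t}{2C_0}|c| .$$

Thus these polynomials form a space of dimension $q$. Choose an orthogonal basis of it consisting of vectors of length $t$. The corresponding coefficient vectors have $\ell^1$ norm at most $2C_0\sqrt D\,b^{-as}$. This is at most $\kappa^s$ if $b^a\ge2C_0\sqrt D/\kappa$, which proves (i).

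Applied to the minimizers for $\lambda=(Q,q)$, part (i) gives

$$r_{(Q',q)}^2\le D\kappa^{2s}\sum_l\|v_{\lambda,l}\|_{N,Q'}^2 .$$

Every point lies in $3^d$ starred cubes of a given level, so summation proves (ii). $\square$

**Proof of Lemma 2**

It suffices to treat one pair $(q,l)$. Write $v_Q=v_{(Q,q),l}$ and $h_Q=h_{(Q,q)}$. All constants in this proof are independent of $T$.

A *path* is a sequence of cubes $Q_n$ of level $n$ with $Q_{n+1}^*\subset Q_n^*$. In Steps 1–3 we fix a path and write $|\cdot|_n=|\cdot|_{Q_n}$. Every choice at time $n$ is made to depend only on $(Q_0,\dots,Q_n)$.

*Step 1: nested subspaces.* For $m\le n$ let

$$G_n^m=\{J_{Q_n}v:\ [v]_{Q_n^*}\le1,\ |v(t_i)|\le h_{Q_m}(t_i)\text{ for }t_i\in Q_n^*\}.$$

These sets are symmetric and convex. They decrease in $m$, since $h_{Q_{m+1}}\le h_{Q_m}$. By (3) and (4), each point of $G_n^m$ lies within $|\cdot|_{n+1}$-distance $C$ of $G_{n+1}^m$.

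Computing $\rho_\tau$ in the norm $|\cdot|_n$, put

$$\tau_n^m=\max\{\tau\le D:\rho_\tau(G_n^m)>T_0\},\qquad e_n^m=1/\rho_{\tau_n^m}(G_n^m).$$

Apply Lemma 1(i) with $s=1$ and multiply the resulting system by $1/\kappa\ge2$. This shows that $\rho_\tau(G_{n+1}^m)\ge2\rho_\tau(G_n^m)$ whenever $\rho_\tau(G_n^m)>T_0$. Hence $\tau_n^m$ is nondecreasing in $n$ and nonincreasing in $m$, and

$$\sum_{n\ge m}e_n^m\le2D/T_0 . \tag{11}$$

We now choose subspaces $V_n^0\supset V_n^1\supset\dots\supset V_n^n$ with

$$\dim V_n^m=\tau_n^m,\qquad \operatorname{dist}_n(P,V_n^m)\le C\quad(P\in G_n^m). \tag{12}$$

Start with $V_n^{-1}=\mathcal P$, and keep the subspace unchanged as long as its dimension is correct. When the dimension must drop, Lemma 4(i) gives a space $W$ of dimension $\tau_n^m$ within distance $\sqrt D\,T_0$ of every point of $G_n^m$. Choose $V_n^m\subset V_n^{m-1}$ of this dimension, containing the orthogonal projection of $W$ onto $V_n^{m-1}$. Then

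$$\operatorname{dist}_n(P,V_n^m)\le\operatorname{dist}_n(P,V_n^{m-1})+\operatorname{dist}_n(P,W).$$

There are at most $D$ drops, so (12) follows.

*Step 2: a seminorm that is almost preserved.* Let $\Pi_n^m$ be the $|\cdot|_n$-orthogonal projection onto $V_n^m$. On $V_n^m$, let $\|\cdot\|_{n,m}$ be the gauge of the convex set

$$\Pi_n^mG_n^m+\{P\in V_n^m:|P|_n\le1\}.$$

We claim that

$$\|P\|_{n,m}\le Ce_n^m|P|_n,\qquad P\in V_n^m. \tag{13}$$

This is clear if $\tau_n^m=0$, or if $1/e_n^m$ is at most a fixed constant. Otherwise take $\tau_n^m$ orthogonal vectors of large length $t$ in $G_n^m$. By (12), projection moves each by at most $C$. The projections therefore form a basis of $V_n^m$ in which the coefficients of $P$ have $\ell^1$ norm at most $2\sqrt D\,|P|_n/t$. Letting $t\uparrow1/e_n^m$ gives (13).

Next let $P\in V_n^m$ and $s>\|P\|_{n,m}$. Then $P$ is within distance $Cs$ of $sG_n^m$, hence of $sG_{n+1}^m$, and hence of a point $\tilde P\in s\Pi_{n+1}^mG_{n+1}^m$. This gives the first inequality below. The second follows from $\|\tilde P\|_{n+1,m}\le s$ and (13), applied to $P'-\tilde P$:

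$$\operatorname{dist}_{n+1}(P,V_{n+1}^m)\le C\|P\|_{n,m}, \tag{14}$$

$$\|P'\|_{n+1,m}\le\|P\|_{n,m}+Ce_{n+1}^m\big(\|P\|_{n,m}+|P'-P|_{n+1}\big),\qquad P'\in V_{n+1}^m. \tag{15}$$

*Step 3: successive projections.* For $n\ge m$ define

$$P_{m-1}^m=J_{Q_m}v_{Q_m},\qquad P_n^m=\Pi_n^mP_{n-1}^m,\qquad \Delta_n^m=P_n^m-P_{n-1}^m .$$

Since $P_{m-1}^m\in G_m^m$, we have $\|P_m^m\|_{m,m}\le1$ and $|\Delta_m^m|_m\le C$. Also $|P_m^m|_m\le T$. By (14) and (15),

$$\|P_{n+1}^m\|_{n+1,m}\le(1+Ce_{n+1}^m)\|P_n^m\|_{n,m}.$$

Together with (11) and (14), this yields

$$\|P_n^m\|_{n,m}\le C,\qquad |\Delta_n^m|_n\le C. \tag{16}$$

The essential point is that the increments are also summable over $m$:

$$\sum_{m\le n}|\Delta_n^m|_n\le CT. \tag{17}$$

To prove this, put

$$S_n^m=\sum_{m'=m}^n\|P_n^{m'}\|_{n,m},\qquad H_\tau=\sup\{S_n^m:\tau_n^m\le\tau\},$$

with $\sup\emptyset=0$ and $H_{-1}=0$. The sums are defined because the subspaces are nested.

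Suppose that $\tau_{n+1}^m\le\tau$. Split $\{m,\dots,n\}$ into the at most $D+1$ maximal intervals on which $m'\mapsto\tau_{n+1}^{m'}$ is constant. On an interval starting at $m_1$, all the spaces $V_{n+1}^{m'}$ equal $V_{n+1}^{m_1}$. Thus (14) gives

$$|\Delta_{n+1}^{m'}|_{n+1}\le C\|P_n^{m'}\|_{n,m_1},$$

and the sum over this interval is at most $CS_n^{m_1}$. The first interval starts at $m$. Each of the others has $\tau_n^{m_1}\le\tau_{n+1}^{m_1}\le\tau-1$. Consequently,

$$\sum_{m'=m}^n|\Delta_{n+1}^{m'}|_{n+1}\le C(S_n^m+H_{\tau-1}). \tag{18}$$

Apply (15) to each $P_n^{m'}$, and (13) to the new polynomial $P_{n+1}^{n+1}$. With (18) we obtain

$$S_{n+1}^m\le S_n^m+Ce_{n+1}^m\big(S_n^m+H_{\tau-1}+T\big).$$

The same recursion holds at all earlier times, because $\tau_n^m$ is nondecreasing in $n$. Since $S_m^m\le1$, (11) gives $H_\tau\le C(H_{\tau-1}+T)$. Hence $H_D\le CT$, and (17) follows from (16) and (18).

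*Step 4: averaging over paths.* Let $Q$ have level $m$. For $x\in Q^\circ$ define

$$u_Q(x)=J_Qv_Q(x)+\sum_{n\ge m}U_n(x),\qquad U_n=\sum_{(Q_0,\dots,Q_n):\,Q_m=Q}\Big(\prod_{s\le n,\ s\ne m}\chi_{Q_s}\Big)\Delta_n^m,$$

where the last sum is over initial segments of paths. Since $b\ge7$, any sequence of cubes of successive levels whose sets $Q_s^\circ$ have a common point is such a segment. The weights in $U_n$ therefore sum to one on $Q^\circ$.

For $|\gamma|\le k+1$, the absolute values of the $\gamma$-th derivatives of the weights sum to at most

$$C\Big(\sum_{s\le n}\delta_s^{-1}\Big)^{|\gamma|}\le C\delta_n^{-|\gamma|}. \tag{19}$$

Indeed, in each term of Leibniz's rule at most $k+1$ factors are differentiated. Summing an undifferentiated factor over its cube gives one. Summing the absolute value of a factor of level $s$ that is differentiated $\nu$ times gives at most $C\delta_s^{-\nu}$.

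Only segments with $x\in Q_n^\circ$ contribute at $x$. Thus (16) and (19) give $|D^\gamma U_n|\le C\delta_n^{\beta-|\gamma|}$ on $Q^\circ$, and Lemma 4(ii) proves (i).

At a design point $t_i\in Q^\circ$, the partial sum of $u_Q$ up to level $n$ is a convex combination of values $P_n^m(t_i)$ with $t_i\in Q_n^*$. By (12) and (16), $P_n^m$ is within $|\cdot|_n$-distance $C$ of $CG_n^m$. Taylor's formula gives

$$|P_n^m(t_i)|\le Ch_Q(t_i)+C\delta_n^\beta .$$

Letting $n\to\infty$ proves (ii).

Finally, by absolute convergence, $\sum_Q\theta_Q\chi_Qu_Q=\sum_{n\ge0}W_n$ with

$$W_n=\sum_{Q\text{ of level }n}\theta_Q\chi_QJ_Qv_Q+\sum_{(Q_0,\dots,Q_n)}\Big(\prod_{s\le n}\chi_{Q_s}\Big)\sum_{m\le n}\theta_{Q_m}\Delta_n^m .$$

The bound (19) also holds for the full products. So (17) gives $|D^\gamma W_n|\le CT\delta_n^{\beta-|\gamma|}$ for $|\gamma|\le k+1$, and Lemma 4(ii) proves (iii). $\square$

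**Proof of Lemma 3**

Let $G=\{J_Qv:[v]_{Q^*}\le1,\ \|v\|_{N,Q}\le r_\lambda\}$. Then $\rho_q(G)\le\sqrt D\,T$, since otherwise rescaling would produce a $(Q,q,T)$-system contradicting the minimality of $r_\lambda$. Lemma 4(i), homogeneity and (4) prove (i).

Apply the Hahn–Banach theorem to each coordinate of $v\mapsto\Pi_\lambda J_Qv$ in an orthonormal basis. By (i), that coordinate equals

$$\sum_{t_i\in Q^*}c_i\,v(t_i)/\sigma_i$$

up to an error of at most $C[v]_{Q^*}$, for some vector $c$ with $|c|\le C/r_\lambda$. Define the corresponding coordinate of $Z_\lambda$ as $\sum c_iY_i/\sigma_i$.

By Whitney's extension theorem (Stein (1970), Chapter VI), every $f\in\mathcal F$ has an extension with $\|f\|_{\beta,\mathbb R^d}\le C$. With (4), this gives $|\mathbb E_fZ_\lambda-\Pi_\lambda J_xf|_Q\le C$. The centred statistic exceeds $u$ in norm with probability at most $2D\exp(-u^2r_\lambda^2/C)$. Since $r_\lambda>1$, a large enough $u=u(d,\beta,K)$ proves (ii). $\square$

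### 4.2 Proofs of Theorem 1 and its corollaries

Lemma 5 bounds the error by the atoms associated with failed local statistics. Lemma 6 compares these atoms with an independent selection. Lemma 7 shows that no estimator can avoid an error of this size.

We first record two properties of closures. If $\lambda\to\lambda'$, then $r_{\lambda'}\le r_\lambda$ by Lemma 1(ii). In particular, the set of weak nodes is closed. Moreover,

$$\sum_{\lambda'\text{ in the closure of }\{\lambda\}}r_{\lambda'}^2\le Cr_\lambda^2 . \tag{20}$$

To see this, consider the immediate successors of $\lambda$ of one rank and colour. Their maximal starred cubes are disjoint. By (5) and the definition of the arrow, the sum of $r_{\lambda'}^2$ over these successors is at most $\frac13\|h_\lambda\|_N^2\le r_\lambda^2$. Chains of arrows have length less than $D$, so (20) follows.

**Lemma 5.** *Let $S$ be the closure of the set consisting of all weak nodes and all strong nodes $\lambda$ for which $A_\lambda$ occurs. Let $X$ be the set of atoms of $S$. Then $|\hat f-f|\le CR_X$ on $\Omega$.*

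*Proof.* Fix $x$. Let $Q_n\ni x$ be the cube of level $n$, write $|\cdot|_n=|\cdot|_{Q_n}$, and put $t=R_X(x)$. The set $S'=\{\lambda:\psi_\lambda(x)\le t\}$ is closed and contains $S$. Hence $J_xf\in F_t(x)$, so $\hat t\le t$, and the maximizer $\hat P$ in (8) also belongs to $F_t(x)$. The difference $P=\hat P-J_xf$ satisfies

$$|P|_0\le C,\qquad |\Pi_\lambda P|_n\le C\quad\text{for }\lambda=(Q_n,q)\notin S'. \tag{21}$$

Let $n_0=0$. For $1\le q\le D$, let $n_q$ be the first $n\ge n_{q-1}$ with $(Q_n,q)\in S'$. It exists because all sufficiently fine nodes are weak. Put $\lambda_q=(Q_{n_q},q)$.

We construct functions $w_q$ that are linear combinations, with bounded coefficients, of the $u_{\lambda_{q'},l}$ with $q'\le q$. They will satisfy

$$|P-J_xw_q|_{n_{q+1}}\le C\quad(0\le q<D),\qquad P=J_xw_D .$$

We may take $w_0=0$. This follows from (21) and (3), because $\Pi_\lambda$ is the identity for nodes of rank one.

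Given $w_{q-1}$, put

$$E=P-J_xw_{q-1},\qquad \Gamma c=\sum_{l\le q}c_lJ_xu_{\lambda_q,l}\quad(c\in\mathbb R^q).$$

We will set $w_q=w_{q-1}+\sum_lc_lu_{\lambda_q,l}$ for a suitable $c$. If $q=D$, then (6) shows that $\Gamma c=E$ has a bounded solution.

Let $q<D$, and put $n=n_{q+1}-1$ and $s=n-n_q$. If $s$ is less than a large constant $s_0\ge1$, take $c=0$ and use (3).

Otherwise $\lambda=(Q_n,q+1)\notin S'$. Since $S'$ is closed, there is no arrow from any $\lambda_{q'}$ with $q'\le q$ to $\lambda$. Thus $\|h_{\lambda_{q'}}\|_{N,Q_n}<2r_\lambda$. Also $Q_n^*\subset Q_{n_{q'}}^\circ$. Lemma 2(i), (ii), Lemma 3(i) and (21) now give

$$|\Pi_\lambda E|_n\le C',\qquad |\Pi_\lambda\Gamma c|_n\le C|c|,$$

where $C$ does not depend on $s_0$. On the other hand, (3) and (6) give $|\Gamma c|_n\ge C_0^{-1}b^{as}|c|$.

For large $s_0$, the map $(I-\Pi_\lambda)\Gamma$ is therefore injective. Since $\dim V_\lambda=q$, it maps onto $V_\lambda$. Choose $c$ with $(I-\Pi_\lambda)(E-\Gamma c)=0$. Then $|E-\Gamma c|_n\le C'+C|c|$, and

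$$|c|\le|\Gamma c|_{n_q}\le|E|_{n_q}+C_0b^{-as}(C'+C|c|).$$

For large $s_0$ this bounds $|c|$, and hence $|E-\Gamma c|_{n+1}$. The construction is complete.

Since $\chi_Q\ge2^{-d}$ on $Q$ and $\lambda_q\in S'$, we conclude that

$$|P(x)|=|w_D(x)|\le C\max_{q,l}|\varphi_{(\lambda_q,l)}(x)|\le Ct. \qquad\square$$

A *class* consists of the strong nodes of one rank and one colour. There are at most $M$ classes. Within a class, write $\lambda'\le\lambda$ if $Q'^*\subset Q^*$. This makes the class a finite forest.

**Lemma 6.** *One can fix $K=K(d,\beta)$ so that the following holds for each class. Let $X'$ be the set of strong atoms of the closure of those nodes in the class for which $A_\lambda$ occurs. Then $X'$ is stochastically dominated by a set containing each strong atom $j$ independently with probability $p_j/(4M^2)$.*

*Proof.* For $\lambda$ in the class, let $I_\lambda$ be the set of strong atoms of the closure of $\{\lambda':\lambda'\le\lambda\}$. Their starred cubes lie in that of $\lambda$, so incomparable nodes have disjoint sets $I_\lambda$. By (5) and (20),

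$$\max_{j\in I_\lambda}r_j\le r_\lambda,\qquad \sum_{j\in I_\lambda}r_j^2\le Cr_\lambda^2 .$$

Put

$$\bar p_j=\frac{p_j}{8M^2},\qquad \eta_\lambda=\frac{\mathbb P(A_\lambda)}{\prod_{j\in I_\lambda}\bar p_j}.$$

Strong atoms have $r_j>1$, so $\eta_\lambda\le e^{-(K-C)r_\lambda^2}$. The nodes $\lambda$ with $j\in I_\lambda$ form a chain, along which $r_\lambda$ at least doubles at each step. Hence, for large $K$,

$$\sum_{\lambda:\,j\in I_\lambda}\eta_\lambda\le\sum_{n\ge0}e^{-(K-C)4^nr_j^2}\le\bar p_j . \tag{22}$$

Define $X_\lambda\subset I_\lambda$ like $X'$, using only nodes $\lambda'\le\lambda$. We show by induction from the leaves that $X_\lambda$ is dominated by an independent subset of $I_\lambda$ with probabilities

$$\bar p_j+\sum_{\lambda'\le\lambda:\ j\in I_{\lambda'}}\eta_{\lambda'} .$$

The sets belonging to the children of $\lambda$ are independent, because they depend on disjoint sets of errors. Their union is thus dominated by an independent set $X''$ with the displayed probabilities minus $\eta_\lambda$. Outside $A_\lambda$ this union equals $X_\lambda$. So every increasing event $\mathcal A$ satisfies

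$$\mathbb P(X_\lambda\in\mathcal A)\le\mathbb P(X''\in\mathcal A)+\mathbb P(A_\lambda).$$

We may assume that $\mathcal A$ is nontrivial. Raise all inclusion probabilities of $X''$ at unit speed by the total amount $\eta_\lambda$. By (22) they stay in $[\bar p_j,2\bar p_j]\subset[\bar p_j,1-\bar p_j]$.

The derivative of the probability of $\mathcal A$ is the expected number of pivotal atoms (Russo's formula). Some configuration has a pivotal atom, so the derivative is at least $\prod_{j\in I_\lambda}\bar p_j$. The probability of $\mathcal A$ therefore increases by at least $\mathbb P(A_\lambda)$, which completes the induction. Independence across the roots and (22) prove the lemma. $\square$

A *group* consists of the atoms $(\lambda,l)$ with $\lambda$ in one class and $l$ fixed. There are at most $M$ groups, each ordered like its class. For a group $\mathcal G$, let $R^{\mathcal G}=\sup_{j\in\mathcal G}B_j|\varphi_j|$.

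**Lemma 7.** *Let $\theta_j$ be independent uniform signs. Let $\pi_0$ and $\pi_{\mathcal G}$ be the laws of $\sum_j\theta_j\varphi_j$, with the sum over the weak atoms and over $\mathcal G$, respectively. These priors are supported on $\mathcal F$. For every loss satisfying Assumption 2, the Bayes risk is*

*(i) at least $0.3\,\Psi(R_0)$ under $\pi_0$;*

*(ii) at least $\frac12\mathbb E\Psi(R^{\mathcal G})$ under $\pi_{\mathcal G}$.*

*Proof.* The support assertion follows from Lemma 2(iii). By Lemma 2(ii), the vector $a_j=(\varphi_j(t_i)/\sigma_i)_{i\le N}$ has Euclidean norm $|a_j|\le r_j/4$.

(i) For fixed $x$, the supremum defining $R_0(x)$ is attained at some weak atom $j$, because atoms of level $n$ are $O(\delta_n^\beta)$. Condition on all other signs. The two possible values of $f(x)$ differ by $2R_0(x)$. Every test of $\theta_j$ errs with probability at least $\Phi(-|a_j|)>0.3$, where $\Phi$ is the standard normal distribution function. Hence

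$$\mathbb P\big(|\tilde f(x)-f(x)|\ge R_0(x)\big)\ge0.3 .$$

Apply $\ell_\nu(x,\cdot)$, integrate with respect to $\mu_\nu$, and take the supremum over $\nu$.

(ii) We show that the data can be generated after each sign $\theta_j$ has been erased independently with probability $p_j$.

Within the group, atoms of the same level have disjoint supports. Thus (5) gives $\big\|\sum_{j'\le j}|\varphi_{j'}|\big\|_N\le r_j/2$, and therefore

$$\sum_{j'\le j}|\langle a_{j'},a_j\rangle|\le r_j^2/4 . \tag{23}$$

Consider the standardized observations $y$ at the design points in the starred cube of $j$. All densities below are relative to the standard Gaussian measure on these coordinates. Put

$$m_j(y)=\exp\Big(-\sum_{j'\le j}\big(|\langle a_{j'},y\rangle|+r_{j'}^2\big)\Big),$$

and let $\bar m_j$ be its integral. Jensen's inequality, $r_{j'}>1$ and (5) give

$$1\ge\bar m_j\ge\exp\Big(-\frac32\sum_{j'\le j}r_{j'}^2\Big)\ge p_j .$$

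Let $*$ denote an erased sign. We construct probability densities $g_\zeta\ge m_j$, indexed by $\zeta\in\{-1,1,*\}^{\{j':j'\le j\}}$. For every sign vector $\theta$, their average over the independent erasures will be the density of $\mathcal N(\sum_{j'\le j}\theta_{j'}a_{j'},I)$.

Proceed from the leaves. Let $g_\zeta$ now denote the product of the densities already constructed for the children of $j$, with factor one on the remaining coordinates. After a shift by $\theta a_j$, where $\theta=\pm1$, this law has density

$$\tilde g_{\zeta,\theta}(y)=g_\zeta(y-\theta a_j)\exp\big(\theta\langle a_j,y\rangle-|a_j|^2/2\big).$$

By the induction hypothesis and (23), $\tilde g_{\zeta,\theta}\ge e^{3r_j^2/4}m_j\ge2m_j$. Define

$$g_{\zeta,*}=\frac{m_j}{\bar m_j},\qquad g_{\zeta,\theta}=\frac{\tilde g_{\zeta,\theta}-p_jm_j/\bar m_j}{1-p_j}.$$

Both are probability densities bounded below by $m_j$. Their mixture with weights $p_j$ and $1-p_j$ is $\tilde g_{\zeta,\theta}$, which completes the induction.

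Take products over the roots, with pure noise on any remaining coordinates. We obtain a joint law of the signs, the erased set $X$ and the data, under which the signs and the data have their original law. Given $X$, the unerased signs and the data, the erased signs are independent and uniform.

For fixed $x$ and nonempty $X$, flipping the erased sign that attains $R_X(x)$ changes $f(x)$ by $2R_X(x)$. Hence

$$\mathbb P\big(|\tilde f(x)-f(x)|\ge R_X(x)\,\big|\,X\big)\ge\tfrac12 ,$$

and this is trivial for empty $X$. For each of the finitely many values of $X$, choose an index $\nu$ approaching the supremum in $\Psi(R_X)$ and integrate as in (i). Since $R_X$ has the law of $R^{\mathcal G}$, this proves (ii). $\square$

**Proof of Theorem 1**

The set $X$ in Lemma 5 is the union of the weak atoms and at most $M$ sets of the kind considered in Lemma 6. By (2) and monotonicity,

$$\mathbb E_f\Psi(|\hat f-f|/C)\le\Psi(R_0)+M\,\mathbb E\Psi(R)\le(M+1)\,\mathbb E\Psi(R).$$

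This proves (9).

Let $\pi$ be the uniform mixture of the at most $M+1$ priors in Lemma 7. By (2),

$$\mathbb E\Psi(R)\le\Psi(R_0)+\sum_{\mathcal G}\mathbb E\Psi(R^{\mathcal G}).$$

Lemma 7 therefore gives (10) with constant $4(M+1)$. The last assertion follows because monotone norms are homogeneous. $\square$

**Proof of Corollary 1**

Take $\Psi(g)=\sup_x\mathbf 1\{g(x)>w(x)\}$. Every Bayes risk on $\mathcal F$ is then at most $\alpha\le1/4$, so Lemma 7(i) gives $R_0\le w$.

Let $\mathcal B$ be the set of strong atoms with $|\varphi_j(x)|>w(x)$ for some $x\in\Omega$. For each group, Lemma 7(ii) gives

$$1-\prod_{j\in\mathcal B\cap\mathcal G}(1-p_j)\le2\alpha,\qquad\text{hence}\qquad\sum_{j\in\mathcal B\cap\mathcal G}p_j\le-\log(1-2\alpha)\le4\alpha .$$

By Lemma 6 and a union bound, the set $X$ of Lemma 5 meets $\mathcal B$ with probability at most $M\cdot4M\alpha/(4M^2)=\alpha$. If it does not, then $R_X\le w$, and Lemma 5 gives $|\hat f-f|\le Cw$. $\square$

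**Proof of Corollary 2**

We first recall why the minimax $L^p$ error at a point $x$ has the order of $\omega=\omega(x,\sqrt p)$. By homogeneity,

$$|f(x)|\le\omega\big(\|f\|_{\beta,\Omega}+\|f\|_N/\sqrt p\big).$$

The Hahn–Banach theorem gives a linear estimator with bias at most $\omega$ and standard deviation at most $\omega/\sqrt p$. Its $L^p$ error is at most $2\omega$. Conversely, testing $f$ against $-f$ gives the lower bound $\Phi(-\sqrt p)^{1/p}\omega\ge\omega/C$, uniformly in $p\ge1$.

Theorem 1 with $\Psi(g)=g(x)^p$ now shows that $(\mathbb ER(x)^p)^{1/p}\asymp\omega(x,\sqrt p)$, uniformly in $x$ and $p$. A second application with $\Psi(g)=\int g^p\,d\mu$, together with Tonelli's theorem, completes the proof. $\square$
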